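# A short convergence proof for finite element discretizations of state constrained semilinear control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Casas and Mateos on the convergence of finite element discretizations of semilinear elliptic control problems with pointwise state constraints. The hypotheses are theirs: a convex domain in dimension two or three, Lipschitz coefficients, a monotone nonlinearity, quasi-uniform meshes, and stability of the optimal value when the constraint is tightened. Their three alternative extra assumptions turn out to be unnecessary. For distributed controls, one linear estimate, obtained by cutting the right hand side at height $h^{-2}$, replaces their error analysis. One further lemma covers Neumann boundary controls on convex polytopes, provided that the linear Neumann problem is $H^2$ regular, as it is for symmetric coefficients.

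*Mathematics Subject Classification.* 49M25, 35J61, 65N30.

*Key words and phrases.* Semilinear elliptic equations, finite elements, uniform convergence, optimal control, state constraints.

## 1. Introduction

The aim of this paper is to simplify the proof of the main theorem of E. Casas and M. Mateos [3, Theorem 11]. That theorem concerns a distributed control problem for a monotone semilinear Dirichlet equation, with a pointwise state constraint. It says that, if the optimal value is stable under a small tightening of the constraint, then the discrete problems are solvable, their values converge, and the weak* accumulation points of their solutions are optimal controls. The case of $H^2$ states goes back to E. Casas [1].

The difficulty is to show that the discrete states converge uniformly when the controls converge weakly. In [3] this is done separately under each of three assumptions:

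- the nonlinearity satisfies $f(\cdot,0)\in L^2(\Omega)$;
- the dimension is two;
- the mesh is of nonnegative type and the Lipschitz bound of $f$ lies in $L^r(\Omega)$ for some $r>2$.

The argument uses semilinear versions of Céa's lemma and of the Aubin–Nitsche duality argument, $W^{1,p}$ regularity in Lipschitz domains, and the discrete maximum principle of P.G. Ciarlet and P.A. Raviart [5].

We need none of these tools and none of the three assumptions. We show that the discrete solution operator of the *linear* equation converges in the operator norm from $L^q(\Omega)$ to $C(\bar\Omega)$ for $q>N/2$. To do so, we treat the part of the datum below height $h^{-2}$ by $H^2$ regularity, and observe that the rest is small in $L^1(\Omega)$. The semilinear result then follows by compactness, with no error estimate for the nonlinear equation. The complete proof of the main theorem, Theorem 3 below, consists of Lemma 1, Theorem 1 and Section 3.1. It also gives the strong convergence of [3, Theorem 12], without differentiability of the cost.

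For boundary controls [3, Theorem 13] we add one lemma, which removes the need for meshes of nonnegative type in that case too. This part requires $H^2$ regularity of the linear Neumann problem. That is a known theorem when the coefficient matrix is symmetric. For a nonsymmetric matrix we do not prove it and keep it as a hypothesis; it is also taken for granted in [3], for the adjoint problem (25) there. The distributed case has no such restriction. We do not revisit the convergence rates for the semilinear equation given in [3], or their variant for merely bounded coefficients.

Several ingredients are borrowed. The truncation of the nonlinearity and the scheme of Section 3 come from [3]. Cutting a function at a chosen height is the device of Marcinkiewicz's interpolation theorem. The compactness step is the usual one for approximations of compact fixed point equations. The proof of Lemma 2 is an elementary instance of the weighted and local energy methods of F. Natterer [10] and of J.A. Nitsche and A.H. Schatz [11].

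Section 2 contains the uniform convergence results, first for the Dirichlet problem and then for the Neumann problem and non regular data. Section 3 applies them to distributed and to boundary controls.

## 2. Uniform approximation of semilinear equations

Sharper results than ours are known in more special settings. For the Laplacian on convex polytopes, see the maximum norm estimates of R. Rannacher and R. Scott [12], J. Guzmán et al. [8], and D. Leykekhman and B. Li [9], whose proofs are considerably longer. L. Diening, T. Scharle and E. Süli [6] obtain uniform Hölder bounds for rough coefficients on nonobtuse meshes. The closest later work on the semilinear equation that we know is by B. Vexler [15]. He treats the Dirichlet Laplacian on convex polytopes, with $L^2$ data and non-Lipschitz nonlinearities bounded in $x$, by truncation and an $L^1$–$L^\infty$ duality argument. He also remarks that the discrete solutions stay bounded for data in $L^q$, $q>N/2$.

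We adopt the hypotheses of [3]. The set $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is open, bounded and convex, with boundary $\Gamma$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ and $s'$ for the conjugate exponent. We set

$$a(y,z)=\sum_{i,j=1}^N\int_\Omega a_{ij}\,\partial_{x_i}y\,\partial_{x_j}z\,dx,$$

where $a_{ij}\in C^{0,1}(\bar\Omega)$ and $\sum a_{ij}(x)\xi_i\xi_j\ge m|\xi|^2$ with $m>0$.

The Carathéodory function $f:\Omega\times\mathbb R\to\mathbb R$ is nonincreasing in its second variable, and $f(\cdot,0)\in L^{p/2}(\Omega)$ for some $p>N$. For each $M>0$ there is $\phi_M\in L^2(\Omega)$ with $|f(x,t_1)-f(x,t_2)|\le\phi_M(x)|t_1-t_2|$ for $|t_1|,|t_2|\le M$. We use these growth conditions only through the following consequence: for some $q\in(N/2,2)$,

$$\sup_{|t|\le M}|f(\cdot,t)|\in L^q(\Omega)\qquad\text{for every }M>0.\tag{1}$$

The triangulations $\mathcal T_h$, $h\le 1$, are regular and quasi-uniform: each element has diameter at most $h$ and contains a ball of radius $ch$. Let $\Omega_h\subset\Omega$ be the interior of the union of the elements. The vertices on $\partial\Omega_h$ lie on $\Gamma$ and, as is understood in [3], $|\Omega\setminus\Omega_h|\to0$. For small $h$ it follows that

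$$\{x\in\Omega:\operatorname{dist}(x,\Gamma)>h\}\subset\Omega_h,\tag{2}$$

because the set on the left is convex, meets $\Omega_h$ and misses $\partial\Omega_h$. We only consider such $h$. Constants $C$ never depend on $h$.

We treat two boundary conditions.

- **Dirichlet.** Here $V=H_0^1(\Omega)$ and $b=a$. The space $V_h$ consists of the functions in $C(\bar\Omega)$ that are affine on each element and vanish outside $\Omega_h$.
- **Neumann.** Here $\Omega=\Omega_h$ is a polygon or polyhedron, $V=H^1(\Omega)$ and $b(y,z)=a(y,z)+\int_\Omega yz\,dx$. The space $V_h$ consists of all continuous functions that are affine on each element.

In both cases $b$ is coercive on $V$. For $F\in V^*$, define $SF\in V$ and $S_hF\in V_h$ by

$$b(SF,z)=\langle F,z\rangle\quad\forall z\in V,\qquad b(S_hF,z_h)=\langle F,z_h\rangle\quad\forall z_h\in V_h.$$

We use two classical estimates for $S$:

$$\|SF\|_{H^2(\Omega)}\le C\|F\|_2,\tag{3}$$

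$$\|SF\|_\infty\le C_r\|F\|_r\qquad(r>N/2).\tag{4}$$

Estimate (4) is Stampacchia's bound; see [13] and [14, Section 4.2]. For a symmetric matrix $(a_{ij})$, estimate (3) is [7, Theorems 3.2.1.2 and 3.2.1.3]. In the Dirichlet case symmetry is not needed, since the antisymmetric part of the matrix contributes only a first order term with bounded coefficients. *In the Neumann case with a nonsymmetric matrix, (3) is assumed throughout.* By (3), (4) and density, $S$ maps $L^r(\Omega)$ into $C(\bar\Omega)$ for $r>N/2$.

Let $\Pi_h$ be the Lagrange interpolation operator, with $\Pi_hy$ extended by zero outside $\Omega_h$ in the Dirichlet case. From [4, Chapter 3] we take the interpolation and inverse estimates

$$\|y-\Pi_hy\|_{H^1(\Omega_h)}\le Ch\|y\|_{H^2(\Omega)},\qquad\|z_h\|_\infty\le Ch^{-N/s}\|z_h\|_s\quad(z_h\in V_h).\tag{5}$$

**Lemma 1.** *Let $N/2<r<q<2$. Then*

$$\|SF-S_hF\|_\infty\le Ch^{q-r}\|F\|_q\qquad\forall F\in L^q(\Omega).\tag{6}$$

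*Consequently, if $h_k\to0$ and $F_k\to F$ weakly in $L^q(\Omega)$, then $S_{h_k}F_k\to SF$ uniformly in $\bar\Omega$.*

*Proof.* Since $r>N/2$, the space $H^1(\Omega)$ is embedded in $L^{N/(r-1)}(\Omega)$. Hence (5) gives

$$\|z_h\|_\infty\le Ch^{1-r}\|z_h\|_{H^1(\Omega)}\qquad\forall z_h\in V_h.\tag{7}$$

For $z_h=S_hF$ we get $\|z_h\|_\infty^2\le Ch^{2-2r}b(z_h,z_h)\le Ch^{2-2r}\|F\|_1\|z_h\|_\infty$, that is,

$$\|S_hF\|_\infty\le Ch^{2-2r}\|F\|_1.\tag{8}$$

Next let $F\in L^2(\Omega)$, $y=SF$ and $e_h=\Pi_hy-S_hF\in V_h$. Since $e_h$ vanishes outside $\Omega_h$, (3) and (5) yield

$$b(e_h,e_h)=b(\Pi_hy-y,e_h)\le Ch\|F\|_2\|e_h\|_{H^1(\Omega)}.$$

Thus $\|e_h\|_\infty\le Ch^{2-r}\|F\|_2$ by (7). The same bound holds for $y-\Pi_hy$. Indeed, $H^2(\Omega)$ is embedded in $C^{0,2-r}(\bar\Omega)$, and $\Pi_hy(x)$ is a convex combination of values of $y$ at points within distance $h$ of $x$. (Outside $\Omega_h$, use (2) and $y|_\Gamma=0$.) Therefore

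$$\|SF-S_hF\|_\infty\le Ch^{2-r}\|F\|_2.\tag{9}$$

Now let $\|F\|_q=1$. Write $F=F^\flat+F^\sharp$, where $F^\flat=F$ on $\{|F|\le h^{-2}\}$ and $F^\flat=0$ elsewhere. Then

$$\|F^\flat\|_2\le h^{q-2},\qquad\|F^\sharp\|_1\le h^{2(q-1)},\qquad\|F^\sharp\|_r\le h^{2(q-r)/r}.$$

Applying (9), (8) and (4), in this order, we obtain

$$\begin{aligned}\|SF-S_hF\|_\infty&\le\|SF^\flat-S_hF^\flat\|_\infty+\|S_hF^\sharp\|_\infty+\|SF^\sharp\|_\infty\\&\le C\big(h^{q-r}+h^{2(q-r)}+h^{2(q-r)/r}\big).\end{aligned}$$

As $r<2$ and $h\le1$, this proves (6).

By (6), $S:L^q(\Omega)\to C(\bar\Omega)$ is a norm limit of operators of finite rank, so it is compact. Hence $SF_k\to SF$ uniformly, while $(S_{h_k}-S)F_k\to0$ uniformly by (6). □

### 2.1. Dirichlet case

Fix $q$ as in (1). For $u\in L^q(\Omega)$, the state $y_u\in H_0^1(\Omega)\cap C(\bar\Omega)$ and the discrete state $y_h(u)\in V_h$ are the solutions of

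$$y_u=S\big(f(\cdot,y_u)+u\big),\qquad y_h(u)=S_h\big(f(\cdot,y_h(u))+u\big).\tag{10}$$

These are the weak form of the semilinear Dirichlet problem and its Galerkin approximation. Their unique solvability is classical and is part of the setting of [3]; see also [2, 13].

**Theorem 1.** *If $h_k\to0$ and $u_k\to u$ weakly in $L^q(\Omega)$, then $y_{h_k}(u_k)\to y_u$ uniformly in $\bar\Omega$.*

*Proof.* Put $M=\|y_u\|_\infty+1$, $\tau(t)=\max\{-M,\min\{t,M\}\}$ and $\Phi(z)=f(\cdot,\tau(z))$. By (1) and dominated convergence, $\Phi:C(\bar\Omega)\to L^q(\Omega)$ is continuous and has bounded range. Brouwer's theorem provides $z_k\in V_{h_k}$ with

$$z_k=S_{h_k}(\Phi(z_k)+u_k).$$

Every subsequence has a further subsequence along which $\Phi(z_k)$ converges weakly in $L^q(\Omega)$, say to $\Psi$. Along it, $z_k\to z:=S(\Psi+u)$ uniformly, by Lemma 1. The continuity of $\Phi$ gives $\Psi=\Phi(z)$, so $z=S(\Phi(z)+u)$. The state $y_u$ satisfies the same equation, and monotonicity gives

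$$a(z-y_u,z-y_u)=\int_\Omega(\Phi(z)-\Phi(y_u))(z-y_u)\,dx\le0.$$

Hence $z=y_u$, and the whole sequence $z_k$ converges uniformly to $y_u$. For large $k$ we then have $\|z_k\|_\infty\le M$, so $\Phi(z_k)=f(\cdot,z_k)$ and $z_k=y_{h_k}(u_k)$. □

### 2.2. Neumann case and non regular data

This subsection is not needed for distributed controls. Its results hold for both boundary conditions. Let $p>N$. Set $W=W^{1,p'}(\Omega)$ in the Neumann case and $W=W_0^{1,p'}(\Omega)$ in the Dirichlet case, and let $X=W^*\subset V^*$.

**Lemma 2.** *We have*

$$\|S_hF\|_\infty\le C\|F\|_X\qquad\forall F\in X.\tag{11}$$

*Moreover, $S$ maps $X$ into $C(\bar\Omega)$. If $h_k\to0$ and $F_k\to F$ in $X$, then $S_{h_k}F_k\to SF$ uniformly in $\bar\Omega$.*

*Proof.* Fix a vertex $x_0$, and define $G\in V_h$ by $b(z_h,G)=z_h(x_0)$ for all $z_h\in V_h$. Then $(S_hF)(x_0)=\langle F,G\rangle$. So (11) will follow from a bound on $\|G\|_W$ independent of $h$ and $x_0$. By (4) and (6), $|\langle F,G\rangle|\le C_q\|F\|_q$ for every $q\in(N/2,2)$. Hence

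$$\|G\|_s\le C_s\qquad\text{for }1\le s<\tfrac N{N-2}\quad(s<\infty\text{ if }N=2).\tag{12}$$

Choose $\gamma$ with $N-2<\gamma<\min\{2,N-2N/p\}$. Put $d(x)=|x-x_0|$ and $d_T=\max_Td$ for each element $T$. Since $1-t^\gamma\le2(1-t)$ on $[0,1]$, we have $0\le d_T^\gamma-d^\gamma\le2hd_T^{\gamma-1}$ on $T$.

The function $z_h=\Pi_h(d^\gamma G)\in V_h$ vanishes at $x_0$. On $T$ it equals $d_T^\gamma G+w_T$, where $w_T$ is the affine interpolant of $(d^\gamma-d_T^\gamma)G$. Scaling to a reference element gives

$$\|w_T\|_{H^1(T)}\le Cd_T^{\gamma-1}\|G\|_{L^2(T)}.$$

The identity $b(z_h,G)=0$ therefore implies

$$m\sum_Td_T^\gamma\|\nabla G\|_{L^2(T)}^2\le C\sum_Td_T^{\gamma-1}\|G\|_{L^2(T)}\big(\|\nabla G\|_{L^2(T)}+\|G\|_{L^2(T)}\big).$$

We absorb the gradient by Young's inequality. Using $d\le d_T\le\operatorname{diam}\Omega$ on $T$ and $0<\gamma<2$, we obtain

$$\int_\Omega d^\gamma|\nabla G|^2dx\le C\int_\Omega d^{\gamma-2}G^2dx\le C\|d^{\gamma-2}\|_t\|G\|_{2t'}^2.\tag{13}$$

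As $\gamma>N-2$, we may take $N/(4-N)<t<N/(2-\gamma)$. The second inequality bounds $\|d^{\gamma-2}\|_t$, and the first puts $2t'$ in the range of (12). So the right hand side of (13) is bounded. Since $\gamma p/(p-2)<N$, Hölder's inequality now gives

$$\|\nabla G\|_{p'}\le\|d^{\gamma/2}\nabla G\|_2\,\|d^{-\gamma/2}\|_{2p/(p-2)}\le C.$$

Together with (12), this proves (11).

For $F\in L^\infty(\Omega)$, Lemma 1 gives $S_hF\to SF$ uniformly, and hence $\|SF\|_\infty\le C\|F\|_X$. The space $L^\infty(\Omega)$ is dense in $X$, because $W$ is reflexive and bounded functions separate its points. Thus $S:X\to C(\bar\Omega)$ is bounded and, by (11), $S_hF\to SF$ uniformly for every $F\in X$. Finally, $\|S_{h_k}(F_k-F)\|_\infty\le C\|F_k-F\|_X\to0$. □

In the Neumann case let $a_0\in L^{Np/(N+p)}(\Omega)$ with $a_0\ge0$ and $a_0\not\equiv0$. In the Dirichlet case let $a_0=0$. For $F\in X$, denote by $y^F\in V\cap C(\bar\Omega)$ the solution of

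$$a(y,z)+\int_\Omega a_0yz\,dx=\int_\Omega f(x,y)z\,dx+\langle F,z\rangle\qquad\forall z\in V,\tag{14}$$

and by $y_h^F\in V_h$ its Galerkin approximation. Again both problems are well posed; see [3, Section 2].

**Theorem 2.** *In the Neumann case, assume (3). If $h_k\to0$ and $F_k\to F$ in $X$, then $y_{h_k}^{F_k}\to y^F$ uniformly in $\bar\Omega$.*

*Proof.* We repeat the proof of Theorem 1 with $F_k$, $F$ and $y=y^F$ in place of $u_k$, $u$ and $y_u$. Lemma 2 supplies $S_{h_k}F_k\to SF$, and Lemma 1 handles $S_{h_k}\Phi(z_k)$ as before. The Dirichlet case needs no other change.

In the Neumann case, decrease $q>N/2$ so that $a_0\in L^q(\Omega)$, and take

$$\Phi(z)=f(\cdot,\tau(z))+(1-a_0)\tau(z).$$

This map is still continuous with bounded range. For $\|z\|_\infty\le M$, the equation $z=S(\Phi(z)+F)$ is (14), and likewise in the discrete case. Only the identification of the limit $z$ remains to be checked.

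Put $e=z-y$ and $\theta=\tau(z)-\tau(y)$, so that $0\le\theta e\le e^2$. By the monotonicity of $f$ we have $b(e,e)\le\int_\Omega(1-a_0)\theta e\,dx$, whence

$$a(e,e)+\int_\Omega a_0\theta e\,dx\le0.$$

So $e$ is constant and $a_0\theta e=0$ almost everywhere. If $e\ne0$, then $\theta e>0$ everywhere because $|y|<M$, which contradicts $a_0\not\equiv0$. Hence $z=y$. □

Taking $F_k=F$ gives the uniform convergence statements of [3, Theorems 3–7] for Lipschitz coefficients, with no sign condition on the stiffness matrix.

## 3. Convergence of the discrete control problems

We first study distributed controls for the Dirichlet problem, and then boundary controls for the Neumann problem.

### 3.1. Distributed control

With $y_u$ given by (10), consider

$$(\mathrm P_\delta)\qquad\begin{cases}\displaystyle\min J(u)=\int_\Omega L(x,y_u(x),u(x))\,dx,\\ u\in K,\qquad g(x,y_u(x))\le\delta\quad\forall x\in\bar\Omega.\end{cases}$$

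The set $K\subset L^\infty(\Omega)$ is nonempty, convex, bounded and weakly* closed, and $g:\bar\Omega\times\mathbb R\to\mathbb R$ is continuous. The Carathéodory function $L$ is convex in its last variable. For each $M>0$ there is $\psi_M\in L^1(\Omega)$ such that $|L(x,y,u)|\le\psi_M(x)$ whenever $|y|,|u|\le M$. We denote by $\delta_0$ the infimum of the numbers $\delta$ for which $(\mathrm P_\delta)$ has an admissible control.

The discrete problem is

$$(\mathrm P_{\delta h})\qquad\begin{cases}\displaystyle\min J_h(u)=\int_{\Omega_h}L(x,y_h(u)(x),u(x))\,dx,\\ u\in K_h,\qquad g(x_j,y_h(u)(x_j))\le\delta\quad\text{for every vertex }x_j\in\Omega.\end{cases}$$

Here $K_h\subset L^\infty(\Omega)$ is a nonempty, convex and compact set of functions that are constant on each element. As in [3], we require the following.

- (K1) Every $u\in K$ is the limit in $L^1(\Omega)$, as $h\to0$, of controls $u_h\in K_h$.
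- (K2) If $h_k\to0$, $u_k\in K_{h_k}$ and $u_k\to u$ weakly* in $L^\infty(\Omega)$, then $u\in K$.
- (K3) The sets $K_h$ are uniformly bounded in $L^\infty(\Omega)$.

**Lemma 3.** *Let $h_k\to0$, $u_k\in K_{h_k}$ and $u_k\to u$ weakly\* in $L^\infty(\Omega)$. Put $I(v)=\int_\Omega L(x,y_u,v)\,dx$. Then*

$$J_{h_k}(u_k)-I(u_k)\to0\qquad\text{and}\qquad J(u)\le\liminf_{k\to\infty}J_{h_k}(u_k).\tag{15}$$

*If also $u_k\to u$ in $L^1(\Omega)$, then $J_{h_k}(u_k)\to J(u)$.*

*Proof.* By Theorem 1, $y_k=y_{h_k}(u_k)\to y_u$ uniformly. Let $M$ bound all the $u_k$ and $y_k$. For almost every $x$, the function $L(x,\cdot,\cdot)$ is uniformly continuous on $[-M,M]^2$, so

$$L(x,y_k(x),u_k(x))-L(x,y_u(x),u_k(x))\to0.$$

Dominated convergence and $\int_{\Omega\setminus\Omega_{h_k}}\psi_M\,dx\to0$ give the first assertion.

On the closed convex set $\{v\in L^2(\Omega):|v|\le M\}$, the functional $I$ is convex and, by dominated convergence, continuous. It is therefore weakly lower semicontinuous there. Since $I(u)=J(u)$, the other two assertions follow. □

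**Definition 1** ([3]). Problem $(\mathrm P_\delta)$ is *weakly stable on the left* if $\inf(\mathrm P_{\delta'})\to\inf(\mathrm P_\delta)$ as $\delta'\nearrow\delta$.

As observed in [3], this holds for all but countably many $\delta>\delta_0$, because the optimal value is monotone in $\delta$.

**Theorem 3.** *Let $\delta>\delta_0$ and let $(\mathrm P_\delta)$ be weakly stable on the left. Then there is $h_0>0$ such that $(\mathrm P_{\delta h})$ has a solution for every $h\le h_0$. For any choice of solutions $\bar u_h$, the following statements hold.*

1. *$\lim_{h\to0}J_h(\bar u_h)=\inf(\mathrm P_\delta)$.*
2. *Every sequence $h_k\to0$ has a subsequence along which $\bar u_{h_k}$ converges weakly\* in $L^\infty(\Omega)$, and every such limit $\bar u$ solves $(\mathrm P_\delta)$.*
3. *Suppose that, for some $\alpha>0$, the function $u\mapsto L(x,y,u)-\frac\alpha2u^2$ is convex for almost every $x$ and all $y$. Then the convergence in statement 2 is strong in $L^2(\Omega)$.*

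*Proof.* Take $\delta'\in(\delta_0,\delta)$ and a control $v$ admissible for $(\mathrm P_{\delta'})$. Let $v_h\in K_h$ be given by (K1); by (K3), also $v_h\to v$ weakly*. Theorem 1 shows that $g(\cdot,y_h(v_h))\to g(\cdot,y_v)\le\delta'$ uniformly. So $v_h$ is admissible for $(\mathrm P_{\delta h})$ when $h$ is small.

Subtracting two discrete state equations and using monotonicity gives $\|y_h(u)-y_h(w)\|_{H^1(\Omega)}\le C\|u-w\|_2$. As $V_h$ has finite dimension, $J_h$ is continuous on $K_h$ and the admissible set is compact. Hence $(\mathrm P_{\delta h})$ has a solution for small $h$.

By Lemma 3, $\limsup_{h\to0}J_h(\bar u_h)\le\lim_{h\to0}J_h(v_h)=J(v)$. We take the infimum over $v$ and then let $\delta'\nearrow\delta$, obtaining

$$\limsup_{h\to0}J_h(\bar u_h)\le\inf(\mathrm P_\delta).\tag{16}$$

Weakly* convergent subsequences exist by (K3). Let $u_k=\bar u_{h_k}\to\bar u$ be one of them; then $\bar u\in K$ by (K2). By (2), every $x\in\Omega$ is a limit of vertices $x_k\in\Omega$ of $\mathcal T_{h_k}$. Theorem 1 gives

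$$g(x,y_{\bar u}(x))=\lim_{k\to\infty}g\big(x_k,y_{h_k}(u_k)(x_k)\big)\le\delta,$$

and by continuity this extends to $\bar\Omega$. Thus $\bar u$ is admissible. From (15) and (16),

$$\inf(\mathrm P_\delta)\le J(\bar u)\le\liminf_{k\to\infty}J_{h_k}(u_k)\le\limsup_{k\to\infty}J_{h_k}(u_k)\le\inf(\mathrm P_\delta).$$

This proves statement 2. Since the subsequence can be extracted from any sequence $h_k\to0$, it also proves statement 1.

For statement 3, let $I$ be the functional of Lemma 3 associated with $\bar u$. By (15) and statement 1, $I(u_k)\to I(\bar u)$. The convexity assumption gives

$$\frac\alpha8\|u_k-\bar u\|_2^2\le\frac12I(u_k)+\frac12I(\bar u)-I\Big(\frac{u_k+\bar u}2\Big).$$

Since $(u_k+\bar u)/2\to\bar u$ weakly and $I$ is weakly lower semicontinuous, the upper limit of the right hand side is at most zero. □

Statements 1 and 2 are [3, Theorem 11] without its assumptions A1)–A3). Statement 3 contains [3, Theorem 12], where $\partial^2L/\partial u^2\ge\alpha$ is assumed.

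### 3.2. Boundary control

We now take the Neumann setting. A control $u\in L^\infty(\Gamma)$ defines $F_u\in X$ by $\langle F_u,z\rangle=\int_\Gamma uz\,ds$. Its states are $y_u=y^{F_u}$ and $y_h(u)=y_h^{F_u}$, given by (14). The costs are

$$J(u)=\int_\Gamma\ell(s,y_u,u)\,ds,\qquad J_h(u)=\int_\Gamma\ell(s,y_h(u),u)\,ds.$$

The integrand $\ell$ and the sets $K$ and $K_h$ satisfy the hypotheses of Section 3.1 with $\Gamma$ in place of $\Omega$, and the discrete controls are constant on each boundary face. The state constraint is imposed in $\bar\Omega$ for $(\mathrm P_\delta)$ and at all vertices for $(\mathrm P_{\delta h})$.

**Theorem 4.** *Let $\Omega$ be a convex polygon or polyhedron. Assume (3) for the Neumann problem, which holds in particular if $(a_{ij})$ is symmetric. If $\delta>\delta_0$ and the boundary control problem $(\mathrm P_\delta)$ is weakly stable on the left, then all conclusions of Theorem 3 hold, with $\ell$, $L^\infty(\Gamma)$ and $L^2(\Gamma)$ in place of $L$, $L^\infty(\Omega)$ and $L^2(\Omega)$.*

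*Proof.* Since $p'>1$, the trace operator $W^{1,p'}(\Omega)\to L^1(\Gamma)$ is compact. Its adjoint is $u\mapsto F_u$, so weak* convergence $u_k\to u$ in $L^\infty(\Gamma)$ implies $F_{u_k}\to F_u$ in $X$. By Theorem 2, $y_{h_k}(u_k)\to y_u$ uniformly in $\bar\Omega$ whenever $h_k\to0$.

For fixed $h$, the map $u\mapsto y_h(u)$ is continuous by monotonicity, because $a(y,y)+\int_\Omega a_0y^2dx$ is positive definite on $V_h$. These are the only two properties of the state equation used in Lemma 3 and Theorem 3. Their proofs therefore apply, with the integrals taken over $\Gamma$. □
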